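# A Short Proof of the Threshold Theorem for Optimal Fidelity Selection in Human-in-the-loop Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fidelity selection for a human operator who serves a queue of tasks and whose service times depend on her cognitive state. Gupta and Srivastava modeled this problem as a discounted semi-Markov decision process. They showed that, as the queue grows, the optimal action passes through high fidelity, normal fidelity, resting and skipping, in this order. Their theorem takes the queue capacity to be unbounded, neglects the empty queue, and requires the mean durations of the actions to be ordered and sufficiently separated. We give a short proof under the same assumptions. To each policy we attach the discounted delay caused by one additional task. Adding two optimality inequalities shows that, for an optimal policy, this delay does not increase with the queue length. A telescoping sum shows that a switch to a slower action would increase it. The proof needs no finite-horizon approximation and no comparison of actions in the Bellman equation.

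*Key words:* Fidelity selection; Threshold policy; Human-in-the-loop; Semi-Markov decision process.

## 1 Introduction

In many supervisory systems, a human operator must decide how much care to give each task while other tasks wait. Careful work earns more, but it takes longer and tires the operator. A decision support system can manage this trade-off by recommending an action from the queue length and the operator's cognitive state. Its advice is easiest to follow when it has threshold form, so that an action abandoned as the queue grows never returns.

We study the theorem of Gupta and Srivastava [1, Theorem 1], which guarantees this form under a separation condition on the mean durations of the actions. The proof in [1] passes through five lemmas. It truncates the horizon, rearranges the expected rewards, bounds the increments of the value function, takes a limit, and then compares pairs of actions in the Bellman equation.

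We work with a single quantity: the cost of one additional task when the operator does not change her behavior. An optimal operator facing a longer queue never makes this cost larger. Under the separation condition, however, starting with a slower action makes it larger whatever is done afterwards. The two facts together give the theorem.

The contributions of this work are the following:

1. We prove the theorem of [1] from two elementary lemmas, with the same assumptions and the same idealization of an unbounded queue that never empties.
2. We observe that the proof works under a strictly weaker separation condition.
3. As a supplement, we show that the conclusion survives when the empty queue is restored, provided that the arrival rate is large and the sojourn times are bounded away from zero and have bounded second moments.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 illustrates the idea on two examples. Section 5 states and proves the theorem, using the lemmas proved in Appendices A and B. Section 6 concludes. Appendix C contains the supplement, which the proof of the theorem does not use.

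## 2 Related Work

Queues served by an operator with workload dynamics were studied by Savla and Frazzoli [2]. The fidelity selection model was introduced in [3], and its threshold structure was established in [1]. The experimental study [4] invokes this theorem in a setting with hidden workload. We know of no proof other than the one in [1].

Monotone policies are usually obtained by showing that the maximand in the Bellman equation has monotone differences [5, 6], or satisfies a relaxation such as interval dominance [7]. The proof in [1], which follows techniques of [8], is of this kind. In contrast, we compare the returns of whole policies.

The ingredients of our argument are known. Translating a policy along the queue axis is taken from [1, Appendix C], and the constants that we estimate are those of [1, Lemma 3]. Adding two optimality inequalities is the classical revealed-preference argument. It shows that an optimizer uses less of a resource when its Lagrange multiplier rises; see Everett [9] and, for controlled Markov chains, Beutler and Ross [10]. Here the initial queue length plays the role of the multiplier. Our telescoping sum reflects the standard view of discounting as random termination [5]. What we add is the observation that the resource being priced already determines the first action, which makes the remaining steps of [1] unnecessary.

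## 3 Background and Problem Formulation

### 3.1 Problem Setup

Tasks arrive as a Poisson process of rate $\lambda>0$, and each waiting task costs $c>0$ per unit time. The operator may serve a task with high fidelity ($H$), serve it with normal fidelity ($N$), rest ($R$), or skip it ($S$). She may rest only when her cognitive state exceeds a fixed level $x^*$. When the queue is empty, she waits ($W$). As in the theorem of [1], the capacity of the queue is unbounded.

### 3.2 Mathematical Modeling

The semi-Markov decision process $\Gamma$ of [1] has the following components.

**(i) States and actions.** A state $s=(q,x)$ consists of the queue length $q$ and a cognitive state $x$ in a finite set $\mathcal C\subset[0,1]$. For a nonempty queue, the admissible set $\mathcal A(x)$ is $\{H,N,R,S\}$ if $x>x^*$, and $\{H,N,S\}$ otherwise.

**(ii) Transitions.** The joint law of the sojourn time $\tau>0$ and the next cognitive state depends only on $(x,a)$, where $a$ is the action. A skip takes a constant time $t_s$. Given $\tau$, the number of arrivals is Poisson with mean $\lambda\tau$, independently of the cognitive transition. The actions $H$, $N$ and $S$ remove one task.

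**(iii) Discounting.** The discount factor is $\gamma\in[0,1)$. We write
$$
\mu(x,a)=\mathbb E[\tau\mid x,a],\qquad \nu(x,a)=\mathbb E[\tau^2\mid x,a]<\infty,\qquad g(x,a)=\mathbb E[\gamma^\tau\mid x,a].
$$

**(iv) Rewards.** The net reward of one step is
$$
u(q,x,a)=r(a)-\frac{c\lambda}{2}\,\nu(x,a)-c\,\mu(x,a)\,q, \tag{1}
$$
where $r(H)>r(N)\ge0$ and $r$ vanishes on the other actions.

We make the three assumptions of [1].

- **(A1)** The empty queue is neglected. That is, $W$ never occurs, and (i)–(iv) apply at every $q\in\mathbb Z$.
- **(A2)** For each $x$, both $\mu(x,\cdot)$ and $\nu(x,\cdot)$ strictly decrease along the list $H,N,R,S$, with $R$ omitted when it is not admissible.
- **(A3)** We have $g(x,a)\le f\big(\mu(x,a),\operatorname{Var}(\tau\mid x,a)\big)<1$ for a function $f$ that decreases in its first argument and increases in its second.

Let $\rho<1$ be the largest of the values of $f$ in (A3). Let $t_{\max}$ be the largest mean sojourn time, which [1] takes to be $\mu(1,H)$.

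**Remark 1.** In [1], (A1) is phrased informally: arrivals are frequent enough for the queue to stay nonempty with high probability. The form above is the one used in its proofs. In particular, [1, Appendix C] takes trajectories from different initial queue lengths to have the same law up to a constant offset. Proposition 1 below treats the informal reading as well.

### 3.3 Optimal Policy and Discounted Delay

A policy $\pi$ assigns an admissible action to each state. Let $(q_k,x_k)$, $a_k$ and $\tau_k$ be the successive states, actions and sojourn times, and let $\zeta_k=\tau_0+\dots+\tau_{k-1}$, with $\zeta_0=0$. The *return* and the *discounted delay* of $\pi$ from an initial state $s$ are
$$
J_\pi(s)=\mathbb E_{\pi,s}\sum_{k\ge0}\gamma^{\zeta_k}u(q_k,x_k,a_k),
\qquad
D_\pi(s)=\mathbb E_{\pi,s}\sum_{k\ge0}\gamma^{\zeta_k}\mu(x_k,a_k).
$$
Each step multiplies the discount by a factor of conditional mean at most $\rho$. It also changes $q$ by an amount of conditional mean absolute value at most $1+\lambda t_{\max}$. By induction, for $k\ge1$,
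$$
\mathbb E\,\gamma^{\zeta_k}\le\rho^k,\qquad
\mathbb E\big[\gamma^{\zeta_k}|q_k|\big]\le\rho^k|q_0|+k\rho^{k-1}(1+\lambda t_{\max}). \tag{2}
$$
Hence both series converge absolutely.

A policy $\pi^*$ is *optimal* if $J_{\pi^*}(s)\ge J_\pi(s)$ for all $\pi$ and $s$.

**Remark 2.** This covers the definition in [1], where $\pi^*$ attains the maximum in the Bellman equation for the optimal value $V^*$. Indeed, (2) shows that $V^*$ grows at most linearly in $|q|$, and hence that $\mathbb E[\gamma^{\zeta_n}V^*(q_n,x_n)]\to0$. Iterating the Bellman equation therefore gives $J_\pi\le V^*=J_{\pi^*}$.

## 4 Numerical Illustrations

Take $\gamma=1/2$ and $x^*=1$, so that resting is never admissible. Let the sojourn times be deterministic and the same in every cognitive state. The table gives intervals that contain $D_\pi(s)$ for *every* policy with the indicated first action. They are computed from Lemma 2 below and rounded outward.

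| Durations of $S,N,H$ | First action $S$ | First action $N$ | First action $H$ |
|---|---|---|---|
| $2,\ 5,\ 8$ | $[2.66,\ 4.01]$ | $[5.08,\ 5.26]$ | $[8.01,\ 8.04]$ |
| $1,\ 4,\ 5$ | $[2.00,\ 3.59]$ | $[4.12,\ 4.33]$ | $[5.06,\ 5.17]$ |

In each row the intervals are disjoint, and slower actions have larger delays. A policy whose delay does not increase with $q$ can therefore only move from $H$ towards $S$. The next section shows that the hypothesis of [1] always produces this picture.

## 5 Structural Properties of the Optimal Policy

Let $\delta(x)$ be the smallest gap between the mean sojourn times of two actions in $\mathcal A(x)$. The separation condition of [1, Eq. (8)] is
$$
\delta(x)+\frac{t_s\,\gamma^{\mu(x,H)}}{1-\gamma^{t_{\max}}}\ \ge\ \frac{t_{\max}}{1-\rho}\,\max_{a\in\mathcal A(x)}g(x,a). \tag{3}
$$
In [1], $\delta(x)$ is written as the minimum of the three consecutive gaps along $H,N,R,S$. When $R$ is not admissible, we use the two gaps along $H,N,S$, as does [1, Lemma 4]. Inserting any value for $\mu(x,R)$ there could only make (3) more demanding.

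**Theorem 1 (*Structure of optimal policy* [1]).** *Assume (A1)–(A3), and let $\pi^*$ be any optimal policy for $\Gamma$. For every cognitive state $x$ satisfying (3), there are unique thresholds $q_j^*(x)\in\mathbb Z_{\ge0}\cup\{+\infty\}$ such that the following hold for all $q\ge1$.*

*(i) If $x>x^*$, then*
$$
\pi^*(q,x)=\begin{cases}
H,& q\le q_1^*(x),\\
N,& q_1^*(x)<q\le q_2^*(x),\\
R,& q_2^*(x)<q\le q_3^*(x),\\
S,& q>q_3^*(x).
\end{cases}
$$

*(ii) If $x\le x^*$, then*
$$
\pi^*(q,x)=\begin{cases}
H,& q\le q_1^*(x),\\
N,& q_1^*(x)<q\le q_2^*(x),\\
S,& q>q_2^*(x).
\end{cases}
$$

The proof uses two lemmas, both under (A1)–(A3). Neither needs (3).

**Lemma 1 (*Monotone delay*).** *If $\pi^*$ is optimal, then $D_{\pi^*}(q+1,x)\le D_{\pi^*}(q,x)$ for all $(q,x)$.*

*Proof.* See Appendix A. ∎

Let $m$ and $M$ be the minimum and the maximum of $\mu(y,a)/(1-g(y,a))$ over all $y\in\mathcal C$ and $a\in\mathcal A(y)$.

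**Lemma 2 (*Delay bounds*).** *For any policy $\pi$ and any state $(q,x)$, the action $a=\pi(q,x)$ satisfies*
$$
\mu(x,a)+g(x,a)\,m\ \le\ D_\pi(q,x)\ \le\ \mu(x,a)+g(x,a)\,M .
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* We first check that the intervals in Lemma 2 are strictly ordered: for $a,b\in\mathcal A(x)$ with $\mu(x,b)>\mu(x,a)$,
$$
\mu(x,b)+g(x,b)\,m\ >\ \mu(x,a)+g(x,a)\,M. \tag{4}
$$
If $\gamma=0$, then $g=0$ and this is immediate, so let $\gamma>0$. Every admissible pair has $t_s\le\mu\le t_{\max}$ and, by Jensen's inequality, $\gamma^{t_{\max}}\le\gamma^{\mu}\le g\le\rho$. Moreover, $\mu>t_s$ for every action other than $S$, and $g=\gamma^{t_s}>\gamma^{t_{\max}}$ for $S$. Hence
$$
m>\frac{t_s}{1-\gamma^{t_{\max}}},\qquad M\le\frac{t_{\max}}{1-\rho}.
$$
Since $\mu(x,b)-\mu(x,a)\ge\delta(x)$ and $g(x,b)\ge\gamma^{\mu(x,H)}>0$, inequality (4) follows from (3).

If $\pi^*(q+1,x)$ had a larger mean sojourn time than $\pi^*(q,x)$, then Lemma 2 and (4) would give $D_{\pi^*}(q+1,x)>D_{\pi^*}(q,x)$. This contradicts Lemma 1. By (A2), the action can therefore only move forward along $H,N,R,S$ as $q$ increases.

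Thus (i) and (ii) hold when $q_j^*(x)$ is the number of $q\ge1$ at which $\pi^*(q,x)$ is among the first $j$ admissible actions of this list. Conversely, the displayed formulas force these values, so the thresholds are unique. ∎

**Remark 3.** The proof uses (3) only to obtain (4), so the theorem also holds with (4) in place of (3). This condition is strictly weaker. Both examples in Section 4 satisfy (4). The first also satisfies (3) with $\rho=1/4$, since $\delta=3$ and the right side is $8/3$. In the second, the left side of (3) is $32/31$ and the right side is at least $5$.

Finally, let $\Gamma_0$ be the process in which the empty queue is not neglected. In $\Gamma_0$ we have $q\ge0$, and the operator must wait at $q=0$. Of a waiting step we use only that its reward is given by (1) and that its mean number of arrivals is $\lambda$ times its mean duration.

**Proposition 1 (*Empty queue*).** *Fix all data other than $\lambda$ and the waiting step. Suppose that (A2) and (A3) hold for the actions $H,N,R,S$, and that (3) holds at $x$. Suppose also that, uniformly in large $\lambda$, all sojourn times, including waiting times, are at least some $t_0>0$ and have bounded second moments. Then, for all sufficiently large $\lambda$, every optimal policy for $\Gamma_0$ has at $x$ the form stated in Theorem 1.*

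*Proof.* See Appendix C. ∎

The stability requirement $\lambda t_s<1$ made in [1] plays no role in Theorem 1. It is not imposed in Proposition 1, where it would fail for large $\lambda$.

## 6 Conclusions and Future Directions

We reproved the threshold theorem of [1] by following one quantity, the discounted delay. For an optimal policy this delay does not increase with the queue length, and under the separation condition it determines the current action. The cognitive dynamics enter only through the fact that they do not depend on the queue length.

It would be useful to know how far (4) can be weakened when the discounting is mild. Another direction is to find threshold conditions for a finite buffer, or for moderate arrival rates at which the queue often empties.

## References

[1] P. Gupta and V. Srivastava, "Structural properties of optimal fidelity selection policies for human-in-the-loop queues," *Automatica*, vol. 159, 111388, 2024. Numbering follows arXiv:2201.09990.

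[2] K. Savla and E. Frazzoli, "A dynamical queue approach to intelligent task management for human operators," *Proceedings of the IEEE*, vol. 100, no. 3, pp. 672–686, 2012.

[3] P. Gupta and V. Srivastava, "Optimal fidelity selection for human-in-the-loop queues using semi-Markov decision processes," in *American Control Conference*, pp. 5266–5271, 2019.

[4] P. Gupta and V. Srivastava, "Optimal fidelity selection for human-supervised search," arXiv:2311.06381.

[5] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[6] D. M. Topkis, *Supermodularity and Complementarity*. Princeton University Press, 1998.

[7] V. Krishnamurthy, "Interval dominance based structural results for Markov decision process," arXiv:2203.10618.

[8] M. Agarwal, V. S. Borkar, and A. Karandikar, "Structural properties of optimal transmission policies over a randomly varying channel," *IEEE Transactions on Automatic Control*, vol. 53, no. 6, pp. 1476–1491, 2008.

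[9] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, no. 3, pp. 399–417, 1963.

[10] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *Journal of Mathematical Analysis and Applications*, vol. 112, pp. 236–252, 1985.

## Appendix A: Proof of Lemma 1 [*Monotone delay*]

Write $J=J_{\pi^*}$ and $D=D_{\pi^*}$. For $d\in\mathbb Z$, define the policy $\pi_d(q,x)=\pi^*(q-d,x)$. By (A1), the process under $\pi_d$ from $(q+d,x)$ has the law of the process under $\pi^*$ from $(q,x)$ with $d$ added to every queue length. Optimality and (1) therefore give
$$
J(q+d,x)\ \ge\ J_{\pi_d}(q+d,x)\ =\ J(q,x)-c\,d\,D(q,x). \tag{A.1}
$$
Apply this at $q$ with $d=1$, and at $q+1$ with $d=-1$:
$$
c\,D(q+1,x)\ \le\ J(q,x)-J(q+1,x)\ \le\ c\,D(q,x). \qquad\blacksquare
$$

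## Appendix B: Proof of Lemma 2 [*Delay bounds*]

Write $\mu_k=\mu(x_k,a_k)$ and $g_k=g(x_k,a_k)$. Conditioning on the history up to the $k$th decision gives $\mathbb E\,\gamma^{\zeta_{k+1}}=\mathbb E[\gamma^{\zeta_k}g_k]$. Since $\mathbb E\,\gamma^{\zeta_k}\to0$ by (2),
$$
\sum_{k\ge1}\mathbb E\big[\gamma^{\zeta_k}(1-g_k)\big]
=\sum_{k\ge1}\big(\mathbb E\,\gamma^{\zeta_k}-\mathbb E\,\gamma^{\zeta_{k+1}}\big)
=\mathbb E\,\gamma^{\zeta_1}=g(x,a).
$$
By definition, $m(1-g_k)\le\mu_k\le M(1-g_k)$. Hence $\sum_{k\ge1}\mathbb E[\gamma^{\zeta_k}\mu_k]$ lies between $g(x,a)\,m$ and $g(x,a)\,M$. Adding the term $\mu_0=\mu(x,a)$ proves the lemma. ∎

## Appendix C: Proof of Proposition 1 [*Empty queue*]

For a policy $\pi$ of $\Gamma$, let $J^0_\pi$ be the return in $\Gamma_0$ of the policy that follows $\pi$ for $q\ge1$ and waits at $q=0$. The bounds (2) hold in both models, with $\gamma^{t_0}$ in place of $\rho$ and a uniform bound on the mean sojourn times in place of $t_{\max}$. Together with (1), they give
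$$
|J_\pi(0,y)|+|J^0_\pi(0,y)|\le K(1+\lambda),
$$
where $K$ does not depend on $\pi$, $y$ or $\lambda$.

Start from $q\ge1$. The queue falls by at most one in each step, so the two models agree until the first index $T$ with $q_T=0$. The step that empties the queue contains no arrival. Given the past, any step contains no arrival with probability at most $e^{-\lambda t_0}$. Thus
$$
\mathbb E\big[\gamma^{\zeta_T};\,T<\infty\big]\le\sum_{k\ge0}\rho^k e^{-\lambda t_0}=\frac{e^{-\lambda t_0}}{1-\rho}.
$$
By the strong Markov property at $T$, at every state with $q\ge1$,
$$
|J^0_\pi-J_\pi|\le\varepsilon:=\frac{K(1+\lambda)\,e^{-\lambda t_0}}{1-\rho}.
$$

Let $\pi^*$ be optimal for $\Gamma_0$, and extend its restriction to $q\ge1$ arbitrarily to a policy of $\Gamma$. For every $\pi$, at every state with $q\ge1$,
$$
J_{\pi^*}\ge J^0_{\pi^*}-\varepsilon\ge J^0_\pi-\varepsilon\ge J_\pi-2\varepsilon .
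$$
So the inequality in (A.1) holds up to an error $2\varepsilon$ whenever $q+d\ge1$. The argument of Appendix A then gives
$$
c\,\big(D_{\pi^*}(q+1,x)-D_{\pi^*}(q,x)\big)\le4\varepsilon\qquad(q\ge1).
$$

Let $\eta>0$ be the smallest difference between the two sides of (4). It does not depend on $\lambda$. By Lemma 2, a switch to a slower action between $q$ and $q+1$ increases $D_{\pi^*}$ by at least $\eta$. Since $\varepsilon\to0$ as $\lambda\to\infty$, we have $4\varepsilon<c\eta$ for large $\lambda$, and no such switch occurs. The thresholds are now obtained as in the proof of Theorem 1. ∎
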